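\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb{R}}
\def\Eb{\mathbb{E}}
\def\e{\epsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\tO{\widetilde{\mathcal O}}
\def\tOm{\widetilde{\Omega}}
\def\cA{\mathcal A}

\title{The Price of Determinism in Nonconvex\\ Finite-sum and Multi-block Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized methods for smooth problems with $m$ components are known to save a factor of up to $\sqrt m$ over batch methods. We show that in dimension $n$ the saving over \emph{every} deterministic method can be of order $m$. We first prove that deterministic methods need $\tOm(m\min\{n,\sqrt{L\mu}D/\e\})$ component gradients to find an $\e$-stationary point of a finite sum with upper curvature $L$, negative curvature $\mu$ and initial gap $D$. The same construction gives $\tOm(m\min\{n,\sqrt\kappa\})$ for convex quadratics with condition number $\kappa$, and $\tOm(mn\log(1/\e))$ for Lipschitz convex functions at high accuracy. Hence the conjugate gradient and center of gravity methods, which ignore the finite-sum structure, are optimal among deterministic incremental methods up to logarithmic factors. The classical resisting oracle uses one dimension per call and cannot give bounds beyond order $n$. We then present a randomized method that preconditions a sum of $m$ positive semidefinite matrices using $\tO(m+n)$ products with individual summands. It solves sums of convex quadratics with $\tO(m+n)$ calls, which is optimal, and the nonconvex problems of the first lower bound with $\tO(m+n+m\mu D/\e)$ calls. A corresponding separation holds for multi-block problems with $n$ linear constraints, where our method needs no invertible block.

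\medskip
\noindent{\bf Keywords:} nonconvex optimization, finite-sum optimization, multi-block optimization, lower complexity bounds, randomized preconditioning.

\noindent{\bf AMS subject classification:} 90C26, 90C25, 90C60, 68Q17
\end{abstract}

\section{Introduction}
Many optimization models in statistics and machine learning consist of a large number of pieces that can be accessed one at a time. We study two such classes, following Lan and Yang \cite{LY}. The first is the finite-sum problem
\begin{equation}\label{fs}
\min_{x\in X}\Big\{f(x):=\tfrac1m\textstyle\sum_{i=1}^m f_i(x)\Big\},
\end{equation}
where $X\subseteq\R^n$ is closed and convex. We assume that $f_i=h_i+p_i$, where for some $0<\mu\le L$, $\rho\ge0$ and all $x,y$,
\begin{equation}\label{ass}
0\preceq\nabla^2h_i(x)\preceq LI,\qquad
\|\nabla^2h_i(x)-\nabla^2h_i(y)\|\le\rho\|x-y\|,\qquad
\|\nabla p_i(x)-\nabla p_i(y)\|\le\mu\|x-y\|.
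\end{equation}
Such a function is $\mu$-weakly convex and has a $2L$-Lipschitz gradient, so it belongs to the class of \cite{LY}. Conversely, every weakly convex function with Lipschitz gradient and Hessian has this form, with $p_i=-\frac\mu2\|\cdot\|^2$. The case $\rho=0$, in which the $h_i$ are convex quadratics, includes least squares with a smooth nonconvex penalty.

The second class is the multi-block problem
\begin{equation}\label{mb}
\min_{x_i\in\R^{d_i}}\Big\{f(x):=\textstyle\sum_{i=1}^m f_i(x_i)\ :\ \sum_{i=1}^mA_ix_i=b\Big\}.
\end{equation}
Here $A_i\in\R^{n\times d_i}$ and $b$ are known, and $f_i=h_i+p_i$ satisfies \eqref{ass} with $\rho=0$. In both problems $D$ bounds the optimality gap of a given feasible starting point, and $\e$ is the tolerance on the squared stationarity residual.

Much is known about \eqref{fs} when the dimension is unrestricted. A batch accelerated method, which evaluates all components at every iterate, needs $\tO(m\sqrt{L\mu}D/\e)$ gradients. The RapGrad method of \cite{LY} needs $\tO((m\mu+\sqrt{mL\mu})D/\e)$, a saving of up to $\sqrt m$. Zhou and Gu \cite{ZG} showed that this is nearly optimal among randomized linear-span methods when $L/\mu\ge m$. For $\mu=L$ the optimal dependence on $m$ is also $\sqrt m$ \cite{FLLZ,PTJ}. In the convex case, after \cite{AB,LZ}, Woodworth and Srebro \cite{WS} determined the complexity of both deterministic and randomized methods. For smooth functions they proved that deterministic methods cannot improve on batch ones, and that randomization saves at most about $\sqrt m$.

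These conclusions rest on a large dimension. The deterministic lower bounds of \cite{WS} choose each new direction orthogonal to all earlier query points, so $n$ must be as large as the \emph{total} number of calls. When $m\ge n$, the argument stops within the first pass over the data. Constructions based on random rotations, such as that of \cite{CJJS} for a maximum of $m$ functions, allow a dimension nearly independent of $m$, but they force a number of passes that is only a fractional power of $n$. On the other side, the center of gravity method solves every convex instance with $\mathcal O(mn\log(1/\e))$ calls \cite{NY}. Dong et al.\ \cite{DJLPY} replaced $mn$ by $\sum_i d_i$, up to a logarithm, when $f_i$ depends on $d_i$ coordinates. This is tight for components on disjoint coordinates, but gives no improvement for dense components. To our knowledge it was not known whether a deterministic incremental method, for instance a quasi-Newton method such as \cite{MER}, can be polynomially faster than all batch methods. It was also not known whether a smooth problem class can show a gap larger than $\sqrt m$.

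For \eqref{mb}, the RapDual method of \cite{LY} saves up to $\sqrt m$ block updates over its batch version, provided that one block is smooth and has an invertible matrix. Deterministic methods without this condition have been analyzed, at slower rates; see \cite{MMS} and its references. Lan and Yang ask how much randomization can gain when there is no invertible block.

This paper makes three contributions. Firstly, we construct a resisting oracle that spends only a polylogarithmic number of dimensions per \emph{pass}. It shows that deterministic methods need $\tOm(m\min\{n,\sqrt{L\mu}D/\e\})$ calls for \eqref{fs}, even with $\rho=0$. It also settles, up to logarithmic factors, the deterministic complexity of convex quadratic finite sums, and of Lipschitz convex finite sums at high accuracy. In both cases a batch method is optimal.

Secondly, we show that a randomized method can approximate $\sum_i\nabla^2h_i(x)$ spectrally with $\tO(m+n)$ products by individual Hessians, whatever their ranks. This leads to a preconditioned proximal gradient (PrecGrad) method whose complexity depends only logarithmically on $L$. For quadratic $h_i$ it needs $\tO(m+n+m\mu D/\e)$ calls. The gap between deterministic and randomized methods is therefore as large as $m$. For $m=n$ ill-conditioned convex quadratics, the two complexities are $\widetilde\Theta(n^2)$ and $\widetilde\Theta(n)$.

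Thirdly, we carry this separation to \eqref{mb}. A preconditioned dual (PrecDual) method needs $\tO(m+n+m\mu D/\e)$ block calls, with no invertible block and no dependence on the matrices $A_i$. Every deterministic method needs $\tOm(mn)$ block calls at high accuracy, even on convex instances. Unlike RapDual, our method does not allow nonsmooth or constrained blocks.

Section~\ref{sec:fs} treats problem \eqref{fs} and Section~\ref{sec:mb} treats problem \eqref{mb}. Section~\ref{sec:end} discusses what remains open. The main technical lemma is proved in the appendix.

\subsection{Notation and terminology}
We write $[m]=\{1,\ldots,m\}$ and $\|x\|_M^2=x^\top Mx$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\dagger$ denote the Euclidean or operator norm, the Frobenius norm and the pseudoinverse. The normal cone of $X$ at $x$ is $N_X(x)$, the distance to a set is $d(\cdot,\cdot)$, and $\avg_{i\in I}$ is the average over $I$. The letters $c,C$ denote positive absolute constants whose values may change. We put
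\[
\Lambda:=\log(2mn).
\]
The notation $\tOm$ hides powers of $\Lambda$ only, while $\tO$ and $\widetilde\Theta$ may also hide logarithms of the other parameters.

A \emph{call} to component $i$ of \eqref{fs} returns either the values and gradients of $h_i$ and $p_i$ at a point, or one product $\nabla^2h_i(x)z$. For quadratic $h_i$ this product is a difference of two gradients. A \emph{deterministic method} is any rule that selects the next call, and finally the output, from the earlier answers. Its memory and computation are unrestricted, and we impose no span condition. We count calls only.

\section{Nonconvex finite-sum optimization}\label{sec:fs}
We describe PrecGrad and state all results for \eqref{fs} in Subsection~\ref{sec:alg}. The upper bound is proved in Subsection~\ref{sec:up} and the lower bounds in Subsection~\ref{sec:low}.

\subsection{The algorithm and main results}\label{sec:alg}
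Let $h$ and $p$ be the averages of the $h_i$ and the $p_i$. Like RapGrad, PrecGrad solves a sequence of strongly convex subproblems. At the current point $\bar x$ the subproblem has objective
\begin{equation}\label{psi}
\psi(y):=h(y)+p(\bar x)+\la\nabla p(\bar x),y-\bar x\ra+\mu\|y-\bar x\|^2 .
\end{equation}
By \eqref{ass},
\begin{equation}\label{model}
\psi(\bar x)=f(\bar x),\qquad \psi(y)\ge f(y)+\tfrac\mu2\|y-\bar x\|^2,\qquad
\|\nabla\psi(y)-\nabla f(y)\|\le3\mu\|y-\bar x\|.
\end{equation}
We minimize $\psi$ by preconditioned gradient steps. As in lazy Hessian methods \cite{DCJ}, one preconditioner serves many subproblems. For $\rho=0$ it is computed only once.

\begin{algorithm}[ht]
\caption{PrecGrad for nonconvex finite-sum optimization}\label{alg:grad}
\begin{algorithmic}
\STATE Input $\bar x^0\in X$ and an integer $s$. Set $r=\sqrt\e/(4\mu)$.
\FOR{$\ell=1,2,\ldots$}
\STATE Let $\bar x=\bar x^{\ell-1}$. If $\ell=1$ or $\rho\|\bar x-\tilde x\|>\mu/2$, set $\tilde x=\bar x$ and let $M$ be three times the output of Algorithm~\ref{alg:prec} for $B_i=\nabla^2h_i(\tilde x)/m$, $U=L$ and $\lambda=2\mu$.
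\STATE Starting from $y^0=\bar x$, compute for $t=1,\ldots,s$
\[
y^t=\argmin_{y\in X,\ \|y-\bar x\|\le r}\ \la\nabla\psi(y^{t-1}),y\ra+\tfrac12\|y-y^{t-1}\|_M^2 .
\]
\STATE Set $\bar x^\ell=y^s$. If $\|y^s-\bar x\|<r$, return $\bar x^\ell$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The difficulty lies in computing $M$. Leverage score sampling \cite{SS} keeps about $n$ of the matrices $B_i$, but reading one of them may take $n$ products. Algorithm~\ref{alg:prec} instead samples \emph{how far} to read each matrix. It writes the matrix as a telescoping sum of Nystr\"om approximations (see \cite{HMT,FTU}). Each level costs twice as much as the previous one, while the bound on its norm is halved, so it can be sampled half as often. Randomized telescoping sums appear in \cite{RG}, and the halving of the regularization parameter in \cite{KLMMS}.

\begin{algorithm}[ht]
\caption{RaPrec for preconditioning $B=\sum_iB_i$}\label{alg:prec}
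\begin{algorithmic}
\STATE Input $B_i\succeq0$ (through products), $U\ge\|B\|$, $\lambda>0$ and $\beta\in(0,1)$.
\STATE Let $\bar\nu\ge0$ be the least integer with $2^{\bar\nu}\lambda\ge U$.
\STATE Set $M=2^{\bar\nu}\lambda I$, $J=\lceil\log_2n\rceil$ and $r_0=2\lceil C\log(2mn(\bar\nu+1)/\beta)\rceil$.
\FOR{$\nu=\bar\nu-1,\ldots,0$}
\STATE For each $i$ let $W_i=M^{-1/2}B_iM^{-1/2}$. Let $Z_{ij}$ consist of the first $2^jr_0$ vectors of a fresh sequence of standard Gaussian vectors. Define, and evaluate only when needed,
\[
N_{ij}=W_iZ_{ij}(Z_{ij}^\top W_iZ_{ij})^\dagger Z_{ij}^\top W_i .
\]
\STATE Compute $\tau_i=2\tr(Z_{i0}^\top W_iZ_{i0})/r_0$. Select each pair $(i,j)\in[m]\times[J]$ independently with probability $\pi_{ij}=\min\{1,2^{-j}\tau_i\}$.
\STATE Set $\widehat W=\sum_iN_{i0}+\sum_{(i,j)\text{ selected}}(N_{ij}-N_{i,j-1})/\pi_{ij}$ and $M\leftarrow M^{1/2}\widehat WM^{1/2}+2^\nu\lambda I$.
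\ENDFOR
\RETURN $M$.
\end{algorithmic}
\end{algorithm}

\begin{definition}
A point $x\in X$ is an $\e$-stationary point of \eqref{fs} if $[d(\nabla f(x),-N_X(x))]^2\le\e$.
\end{definition}

\begin{theorem}\label{thm:up}
Assume \eqref{ass} and $\rho\sqrt\e\le2\mu^2$. Let $s=1+\lceil5\log(1+448LD/\e)\rceil$, and run RaPrec with failure probability $\beta/(1+32\mu D/\e)$. With probability at least $1-\beta$, PrecGrad returns an $\e$-stationary point after
\[
\tO\left(\frac{m\mu D}{\e}+(m+n)\Big(1+\frac{\rho D}{\mu\sqrt\e}\Big)\right)
\]
calls.
\end{theorem}

The next theorem shows that deterministic methods cannot achieve this bound.

\begin{theorem}\label{thm:low}
Let $\min\{m,n\}\ge C\Lambda^4$ and $\mu D/\e\ge C\Lambda$. For every deterministic method there is an instance of \eqref{fs}--\eqref{ass}, with $X=\R^n$, $\rho=0$ and $f(0)-\inf f\le D$, on which the method needs at least
\[
\frac{c\,m}{\Lambda^4}\,\min\Big\{n,\ \frac{\sqrt{L\mu}\,D}{\e}\Big\}
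\]
calls to return an $\e$-stationary point.
\end{theorem}

The second term of the minimum is attained, up to logarithms, by the batch version of RapGrad. That method is thus optimal among deterministic ones as soon as $n$ exceeds its number of \emph{iterations}, whatever the value of $m$ in the stated range. If $\rho=0$, we may also replace RaPrec by the $mn$ products that reveal $\nabla^2h$, which gives a deterministic method with $\tO(mn+m\mu D/\e)$ calls. So for $\rho=0$ and $C\Lambda\le\mu D/\e\le n$, Theorem~\ref{thm:low} is tight for every ratio $L/\mu$. In the range
\[
m\mu D/\e\ \le\ n\ \le\ \sqrt{L\mu}\,D/\e
\]
the deterministic complexity is $\widetilde\Theta(mn)$, while PrecGrad needs $\tO(n)$ calls. The bound for RapGrad in this range is at least $\sqrt m\,n$.

The construction also applies to convex problems. There a call returns the value and a subgradient of one $f_i$.

\begin{theorem}\label{thm:cvx}
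Let $\min\{m,n\}\ge C\Lambda^4$.
\begin{enumerate}[label=(\alph*)]
\item Let $\kappa\ge C\Lambda$, and consider quadratics with $I\preceq\nabla^2f_i\preceq\kappa I$. Every deterministic method needs, in the worst case, at least $c\Lambda^{-4}m\min\{n,\sqrt\kappa\}$ calls to return $x$ with $f(x)-\min f<\frac12(f(0)-\min f)$. A randomized method reduces the gap by any factor $\e$, with high probability, in $\tO(m+n)$ calls.
\item Let $\e\le n^{-12}$, and consider convex $1$-Lipschitz functions $f_i$ on the unit ball $X$. Every deterministic method needs, in the worst case, at least $c\Lambda^{-5}mn\log(1/\e)$ calls to return $x\in X$ with $f(x)-\min_Xf\le\e$.
\end{enumerate}
\end{theorem}

Up to logarithmic factors, the lower bound in (a) is attained by the batch conjugate gradient method, and that in (b) by the center of gravity method. The randomized bound in (a) is nearly optimal for ill-conditioned problems. Indeed, $\Omega(m)$ calls are needed to find a linear term hidden in one component, and about $n$ calls are needed for a single quadratic at polynomial accuracy \cite{BHSW}.

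\subsection{Convergence analysis for PrecGrad}\label{sec:up}
We use two published facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $W\succeq0$, let $Z$ be a standard Gaussian matrix with an even number $r\ge8$ of columns, and let $P$ project onto the range of $W^{1/2}Z$. Then $\|(I-P)W^{1/2}\|^2\le C\tr(W)/r$ with probability at least $1-6e^{-r/2}$. This is \cite[Corollary 10.9]{HMT} with target rank and oversampling both equal to $r/2$. For $r\ge n$ the left side vanishes almost surely.
\item If $Y_j$ are independent centered symmetric $n\times n$ matrices with $\|Y_j\|\le R$ and $\|\sum_j\Eb Y_j^2\|\le V$, then $\Pr(\|\sum_jY_j\|\ge u)\le2n\exp(-u^2/(2V+2Ru/3))$ \cite[Theorem 1.4]{Tr}.
\end{enumerate}

\begin{lemma}\label{lem:prec}
With probability at least $1-\beta$, RaPrec uses $\mathcal O(\bar\nu(mr_0+nr_0^2))$ products and returns $M$ with
\[
\tfrac12(B+\lambda I)\preceq M\preceq\tfrac32(B+\lambda I).
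\]
\end{lemma}

\begin{proof}
We show that after round $\nu$ the inequalities hold with $2^\nu\lambda$ in place of $\lambda$. They hold initially with $2^{\bar\nu}\lambda$. At the start of round $\nu$ they give $W:=\sum_iW_i\preceq2I$ and $M\preceq3(B+2^\nu\lambda I)$. It therefore suffices to prove $\|\widehat W-W\|\le1/6$.

We have $N_{ij}=W_i^{1/2}P_{ij}W_i^{1/2}$, where $P_{ij}$ projects onto the range of $W_i^{1/2}Z_{ij}$. Thus $N_{ij}$ is nondecreasing in $j$, and $N_{iJ}=W_i$ almost surely. Put $\Delta_{ij}=N_{ij}-N_{i,j-1}$. By (F1) and the tail bound for weighted sums of $\chi^2$ variables, outside an event of probability $CmJe^{-cr_0}$ we have, for all $i$ and $j$,
\[
\tr W_i\le\tau_i\le3\tr W_i,\qquad
\|\Delta_{ij}\|\le\|W_i-N_{i,j-1}\|\le\frac{C\,2^{-j}\tau_i}{r_0}.
\]
Condition on such Gaussian vectors. Components with $\tau_i=0$ vanish and can be ignored. The error $\widehat W-W$ is a sum of independent centered matrices, one for each pair with $\pi_{ij}<1$. Each has norm at most $\|\Delta_{ij}\|/\pi_{ij}\le C/r_0$. Their variances sum to at most $\sum\Delta_{ij}^2/\pi_{ij}\preceq(C/r_0)W$. By (F2), the error exceeds $1/6$ with probability at most $2ne^{-cr_0}$.

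The round uses at most $r_0(m+\sum_{\text{selected}}2^j)$ products. The last sum has mean at most $J\sum_i\tau_i\le6nJ$, and its independent summands are at most $2n$. By Bernstein's inequality it is $\mathcal O(nr_0)$ with probability at least $1-e^{-r_0}$. A union bound over the rounds completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:up}.}
Suppose that the runs of RaPrec succeed, and consider one outer iteration. Let $S=\nabla^2h(\tilde x)+2\mu I$, so that $\frac32S\preceq M\preceq\frac92S$. Since $\rho r\le\mu/2$, we have $\|\nabla^2\psi(y)-S\|\le\mu$ whenever $\|y-\bar x\|\le r$. On this ball, therefore,
\[
\tfrac19M\preceq\nabla^2\psi(y)\preceq M\preceq14LI.
\]
The inner step is the $M$-projection of $y-M^{-1}\nabla\psi(y)$. Hence it is an $\frac89$-contraction in $\|\cdot\|_M$, and $\psi(y^t)\le\psi(y^{t-1})-\frac12\|y^t-y^{t-1}\|_M^2$. By \eqref{model},
\[
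f(y^s)\le f(\bar x)-\tfrac\mu2\|y^s-\bar x\|^2,\qquad
\|y^s-y^{s-1}\|_M^2\le(\tfrac89)^{2(s-1)}\|y^1-y^0\|_M^2\le2D(\tfrac89)^{2(s-1)} .
\]
If $\|y^s-\bar x\|<r$, the ball constraint is inactive. The optimality condition of the last step and \eqref{model} then give
\[
d(\nabla f(y^s),-N_X(y^s))\le3\mu r+\|M\|^{1/2}\|y^s-y^{s-1}\|_M\le\tfrac34\sqrt\e+\tfrac14\sqrt\e .
\]
Every other outer iteration decreases $f$ by at least $\mu r^2/2=\e/(32\mu)$. There are at most $32\mu D/\e$ of them, and together they travel a distance of at most $8D/\sqrt\e$. So RaPrec runs at most $1+16\rho D/(\mu\sqrt\e)$ times. Each outer iteration makes $ms$ further calls, and Lemma~\ref{lem:prec} gives the result. \qed

\subsection{Lower bounds for deterministic methods}\label{sec:low}
After $n$ calls the query points may span $\R^n$, so that no new direction is orthogonal to all of them. A typical component, however, has received only one call per pass. We therefore give each component its own copy $\phi_t+\zeta_{it}$ of the new direction, orthogonal to its own queries. The corrections $\zeta_{it}$ must lie in a common subspace of small dimension, so that later directions can avoid them. We also need convex penalties $x^\top R_ix$ that force the copies to agree and that are consistent with all earlier answers. The following lemma provides both. Its proof is deferred to Appendix~\ref{app}.

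\begin{lemma}\label{lem:game}
Let $k\ge2$, $n\ge C_0k\Lambda^3$ and $q=\lfloor m/(16\Lambda)\rfloor\ge1$, where $C_0$ is a sufficiently large absolute constant. Consider a game of $k$ stages. In stage $t$ an adversary announces a vector $\phi_t\in\R^n$, a set $\cA_t\subseteq[m]$, vectors $\zeta_{it}$ for $i\in\cA_t$, and matrices $R_1^t,\ldots,R_m^t\succeq0$. If $t<k$, a deterministic player, who sees all announcements, then names at most $q$ pairs $(i,x)\in[m]\times\R^n$. At the end of stage $k-1$ the player also selects a point $\hat x$. Write $R_i=R_i^k$, and $\zeta_{it}=0$ for $i\notin\cA_t$. Against every player the adversary can ensure the following.
\begin{enumerate}[label=(\Alph*)]
\item The $\phi_t$ are orthonormal, orthogonal to all $\zeta_{it'}$, and in the kernel of every $R_i$. Moreover, $\cA_1=[m]$, $|\cA_t|\ge7m/8$ and $\sum_i\zeta_{it}=0$.
\item If $(i,x)$ is named in stage $t$, then $R_ix=R_i^tx$, and $\la\phi_{t'}+\zeta_{it'},x\ra=0$ whenever $t'>t$ and $i\in\cA_{t'}$.
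\item $\|R_i\|\le64$, \ $\sum_t\zeta_{it}\zeta_{it}^\top\preceq C\Lambda I$, \ and \ $\sum_{i,t}\zeta_{it}\zeta_{it}^\top\preceq C\Lambda\sum_iR_i$.
\item $\la\phi_k,\hat x\ra=0$, and $|\la\phi_k,x\ra|\le\|x\|/(20\sqrt k)$ for every named pair $(i,x)$.
\end{enumerate}
\end{lemma}

For $x\in\R^n$ define $v,z_i,v^i\in\R^k$ by $v_t=\la\phi_t,x\ra$, $z_{it}=\la\zeta_{it},x\ra$ and $v^i=v+z_i$. With $\bar R=\frac1m\sum_iR_i$, property (C) gives
\begin{equation}\label{agree}
\|v^i\|^2\le C\Lambda\|x\|^2,\qquad \tfrac1m\textstyle\sum_i\|z_i\|^2\le C\Lambda\,x^\top\bar Rx .
\end{equation}
As in \cite{WS}, a link between two consecutive coordinates is given to components that have not just been called. For $t\ge2$ let $I_t$ consist of the indices in $\cA_{t-1}\cap\cA_t$ that were not named in stage $t-1$. Then $|I_t|\ge m/2$.

Each of our functions $f_i$ will be a sum of terms known in stage $1$, a multiple of $x^\top R_ix$, and \emph{terms of index $t\ge2$}. A term of index $t$ has the form $\theta(v^i_t)$ with $i\in\cA_t$, or $\theta(av^i_t-a'v^i_{t-1})$ with $i\in I_t$. It is known in stage $t$, and $\theta(0)=\theta'(0)=0$. Let $f_i^t$ be obtained by replacing $R_i$ with $R_i^t$ and dropping the terms of index larger than $t$. If $(i,x)$ is named in stage $t$, then $i\notin I_{t+1}$, and (B) gives
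\begin{equation}\label{consistent}
f_i(x)=f_i^t(x),\qquad\nabla f_i(x)=\nabla f_i^t(x).
\end{equation}
The same holds for $h_i$ and $p_i$ separately. Our $h_i$ are quadratic, so a product $\nabla^2h_i\,z$ is handled by naming $(i,z)$.

Given a deterministic method, let the player run it for $q$ calls per stage, answering from $f_i^t$. Suppose that the method stops within $(k-1)q$ calls. By \eqref{consistent} this is a true run on $f_1,\ldots,f_m$, and by (D) its output satisfies $v_k=0$. It remains to choose functions for which every such point is a poor answer. We begin with the convex case.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:cvx}(a).}
Let
\begin{equation}\label{quad}
f_i(x)=\tfrac12\|x\|^2-kv_1+\tfrac\Theta2\,x^\top R_ix+2k^2\sum_{t:\,i\in I_t}\frac m{|I_t|}(v^i_t-v^i_{t-1})^2 .
\end{equation}
Use $(a+b)^2\ge a^2/2-b^2$ and \eqref{agree}. For $\Theta=Ck^2\Lambda$ with $C$ large enough,
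\begin{equation}\label{quadlow}
f(x)\ge\tfrac12\|v\|^2-kv_1+k^2\sum_{t=2}^k(v_t-v_{t-1})^2\ge k(v_1-v_k)^2-kv_1\ge-\tfrac k4-kv_k .
\end{equation}
On the other hand, $f(0)=0$ and $f(\sum_t\phi_t)=-k/2$. A point with $v_k=0$ therefore has a gap of at least $k/4$, and of at least half the initial gap. Also $I\preceq\nabla^2f_i\preceq Ck^2\Lambda I$. The choice $k=\lfloor c\min\{n/\Lambda^3,\sqrt{\kappa/\Lambda}\}\rfloor$ proves the lower bound.

For the upper bound, apply Lemma~\ref{lem:prec} with $\lambda=1$ and double the output. Then $M/6\preceq\nabla^2f\preceq M$, so the step $x\mapsto x-M^{-1}\nabla f(x)$ is a $\frac56$-contraction in $\|\cdot\|_M$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:cvx}(b).}
Take $k=\lfloor n/(C_0\Lambda^3)\rfloor$ and $N=(k-1)q$, so that $\nabla^2f_i\preceq n^2I$ in \eqref{quad}. We first show that the minimizer $x^*$ is far from all called points. Since $v_1^2\le\frac2k\|v\|^2+2k\sum_t(v_t-v_{t-1})^2$, the first inequality in \eqref{quadlow} gives $f\ge\frac k4v_1^2-kv_1\ge-k$. Strong convexity then gives $\|x^*\|^2\le2k$. The last inequality in \eqref{quadlow} gives $\la\phi_k,x^*\ra\ge1/4$. By (D), a called point within distance $1/8$ of $x^*$ would satisfy $|\la\phi_k,x\ra|\le1/10$, which is impossible.

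Now replace $f_i(x)$ by $n^{-4}f_i(4\sqrt k\,x)$ and put $\sigma=n^{-4}$. We have shown that any $N$ calls can be answered by quadratics with $f_i(0)=0$, $\|\nabla f_i(0)\|\le\frac1{10}$ and $\sigma I\preceq\nabla^2f_i\preceq\frac1{10}I$, in such a way that $\|x^*\|\le\frac12$ and all called points are at distance at least $1/n$ from $x^*$.

Let $\mathcal F$ be the class of convex functions on $\R^n$ with $|\varphi(x)|\le1+\|x\|^2$. We claim that for each method making at most $jN$ calls, anywhere in $\R^n$, there are $\varphi_i\in\mathcal F$ whose average $\varphi$ satisfies $\varphi(\hat x)-\min_X\varphi\ge n^{-11j}$ at the output $\hat x$. For $j=0$ take $\varphi_i(x)=\|x-a\|-1$, where $\|a\|=1$ and $\|\hat x-a\|\ge1$.

For $j\ge1$, answer the first $N$ calls by the quadratics above. Let $\chi_i$ be the maximum of the tangent planes of $f_i$ at the points where it was called ($-\infty$ if there are none). Let $l_i$ be its tangent plane at $x^*$. Put $\eta=\sigma/(8n^2)$, $r^2=\eta/2$ and $\delta=\sigma\eta/8\ge n^{-11}$. For $\tilde\varphi_i\in\mathcal F$ define
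\[
\varphi_i(x)=\max\Big\{\chi_i(x),\ l_i(x)-\tfrac\eta2+\delta\,\tilde\varphi_i\big(\tfrac{x-x^*}r\big)\Big\}.
\]
The second expression differs from $l_i-\eta/2$ by at most $\delta+\frac\sigma4\|x-x^*\|^2$. Hence $\varphi_i\in\mathcal F$ and $\chi_i\le\varphi_i\le f_i$, so $\varphi_i$ is consistent with the first $N$ answers. On the ball $\|x-x^*\|\le r$ we have $\chi_i\le f_i-\eta$ by strong convexity, while the second expression is at least $f_i-r^2/2-\eta/2-2\delta\ge f_i-\eta$. The average of the $l_i$ is constant. Therefore $\varphi$ is at least a constant plus $\delta\tilde\varphi((x-x^*)/r)$, with equality on this ball, which lies in $X$.

Each later call to $\varphi_i$ can be answered by one call to $\tilde\varphi_i$. The rest of the method is thus a method for the $\tilde\varphi_i$ with at most $(j-1)N$ calls, and the claim follows by induction. Functions in $\mathcal F$ are $7$-Lipschitz on $X$. We divide them by $7$ and take $j=\lfloor\log(1/\e)/(12\log n)\rfloor$. \qed

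\medskip
For the nonconvex case we use a chain in the style of \cite{CDHS}, modified so that it tolerates errors in its links. Define $\Upsilon$ by $\Upsilon(0)=0$ and
\[
\Upsilon'(u)=-20|u|\quad(u\le\tfrac12),\qquad\Upsilon'(u)=20(u-1)\quad(u\ge\tfrac12).
\]
Then $\Upsilon\ge-5$. Let $K\ge1$ and $T\ge2$ be integers and $k=(T-1)K+1$. Call the indices $1,K+1,\ldots,k$ \emph{nodes}. Put $\omega_t=1$ at nodes and $\omega_t=\sqrt K$ elsewhere, and let
\[
G(v)=\tfrac12(v_1-1)^2+\sum_{t=2}^k\tfrac12\big[\sqrt K(\omega_tv_t-\omega_{t-1}v_{t-1})\big]^2+\sum_{t\text{ node}}\Upsilon(v_t)
=:\sum_\alpha\theta_\alpha(\la a_\alpha,v\ra).
\]
Here $\la a_\alpha,v\ra$ is $v_1$, the expression in square brackets, or $v_t$, respectively. Each $\theta_\alpha'$ is $20$-Lipschitz, and $\sum_\alpha\la a_\alpha,v\ra^2\le6K^2\|v\|^2$.

\begin{lemma}\label{lem:chain}
Let $v_k=0$ and $\sigma_\alpha=\theta_\alpha'(\la a_\alpha,v\ra)$, and put
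\[
\gamma=\max\Big\{\la\nabla G(v),u\ra:\ \|u\|^2+\textstyle\sum_\alpha\la a_\alpha,u\ra^2\le1\Big\}.
\]
Then $1+\|\sigma\|\le C_1\gamma$ for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Let $y_1,\ldots,y_T$ be the values of $v$ at the nodes, and let $y_0=1$. Write the sequence $\omega_tv_t$ as the linear interpolation of the node values plus a remainder $w$ that vanishes at the nodes. With $E=K\sum_t(w_t-w_{t-1})^2$,
\[
G(v)=G_0(y)+\tfrac12E,\qquad G_0(y)=\textstyle\sum_{s=1}^T\big[\tfrac12(y_s-y_{s-1})^2+\Upsilon(y_s)\big].
\]
The direction $u=w/\sqrt K$ has $\la\nabla G(v),u\ra=\sum_\alpha\la a_\alpha,u\ra^2=E$. It also has $\|u\|^2\le E$, by the Cauchy--Schwarz inequality between consecutive nodes. Thus $E\le2\gamma^2$. Next let $g=\nabla G_0(y)$, and choose $u$ so that $\omega_tu_t$ interpolates $g$ linearly. Then $\la\nabla G(v),u\ra=\|g\|^2$ and $\|u\|^2+\sum_\alpha\la a_\alpha,u\ra^2\le8\|g\|^2$. Thus $\|g\|\le3\gamma$.

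Write $y=\bar y+e$, where $\bar y_s=1$ if $y_s>\frac12$ and $\bar y_s=0$ otherwise. Then $|\Upsilon'(y_s)|=20|e_s|$. Let $N$ count the indices with $\bar y_s\ne\bar y_{s-1}$. Since $y_T=0$, we have $N\ge1$. If $\mathcal L$ is the Laplacian of the path $0,\ldots,T$, then for $s\ge1$
\[
g_s=(\mathcal L\bar y)_s+(\mathcal Le)_s+\Upsilon'(y_s),\qquad\|\mathcal L\bar y\|\le2\sqrt N,\qquad\|\mathcal Le\|\le4\|e\|.
\]
Consequently $16\|e\|\le\|g\|+2\sqrt N$. Where $\bar y_s=0$ we have $\Upsilon'(y_s)\le0$, and the numbers $-(\mathcal L\bar y)_s$ at these indices are nonnegative integers with sum $N$. Therefore
\[
\sqrt N\le\|g\|+4\|e\|\le\tfrac54\|g\|+\tfrac12\sqrt N .
\]
So $1\le\sqrt N\le\frac52\|g\|$ and $\|e\|\le\frac38\|g\|$. The lemma follows from $\|\sigma\|^2\le(\sqrt N+2\|e\|)^2+E+400\|e\|^2$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:low}.}
Let
\begin{align*}
h_i(x)&=\tfrac\Theta2\,x^\top R_ix+\tfrac12(v^i_1-1)^2+\sum_{t:\,i\in I_t}\frac m{|I_t|}\,\frac K2(\omega_tv^i_t-\omega_{t-1}v^i_{t-1})^2,\\
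p_i(x)&=\tfrac12\|x\|^2+\sum_{t:\,i\in\cA_t}\frac m{|\cA_t|}\Big[\mathbf 1_{\{t\text{ node}\}}\Upsilon(v^i_t)-\tfrac12(v^i_t)^2\Big].
\end{align*}
Let $I_\alpha$ be the set of components that carry the term $\alpha$, and let $x^\perp=x-\sum_tv_t\phi_t$. Since $\sum_iz_{it}=0$,
\begin{equation}\label{lift}
f(x)=\sum_\alpha\avg_{i\in I_\alpha}\theta_\alpha(\la a_\alpha,v+z_i\ra)+\tfrac\Theta2\,x^\top\bar Rx+\tfrac12\|x^\perp\|^2-\tfrac12\sum_t\avg_{i\in\cA_t}z_{it}^2 .
\end{equation}
Define $\eta\ge0$ by $\eta^2=\sum_\alpha\avg_{i\in I_\alpha}\la a_\alpha,z_i\ra^2+\sum_t\avg_{i\in\cA_t}z_{it}^2$, and put $C_2=\max\{100,40C_1\}$. By \eqref{agree} we can choose $\Theta=CK^2\Lambda$ so that $\Theta x^\top\bar Rx\ge(C_2+21)\eta^2$ for all $x$. Then $f\ge-5T$ and $f(0)=\frac12$.

Consider a point with $v_k=0$. Differentiating \eqref{lift} in the direction $x^\perp$, which leaves $v$ fixed and scales all $z_i$, gives
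\[
\|\nabla f(x)\|\,\|x^\perp\|\ge\|x^\perp\|^2+C_2\eta^2-\|\sigma\|\eta .
\]
Hence $C_2\eta^2\le\|\sigma\|\eta+\|\nabla f(x)\|^2/4$. With Lemma~\ref{lem:chain} this yields
\[
20\eta\le\frac{20\|\sigma\|}{C_2}+\frac{10\|\nabla f(x)\|}{\sqrt{C_2}}\le\frac\gamma2+\|\nabla f(x)\|.
\]
Now differentiate \eqref{lift} in the direction $\sum_tu_t\phi_t$, where $u$ attains $\gamma$. This leaves the $z_i$ fixed and gives $\|\nabla f(x)\|\ge\gamma-20\eta$. Combining the two bounds,
\[
\|\nabla f(x)\|\ge\gamma/4\ge1/(4C_1).
\]

By (C) and \eqref{agree}, there is an absolute constant $C_3$ such that $\nabla^2h_i\preceq C_3K^2\Lambda I$ and $\nabla p_i$ is $C_3\Lambda$-Lipschitz. Replace $f_i$ by $\tau_1f_i(\cdot/\tau_2)$, where $C_3\Lambda\tau_1/\tau_2^2=\mu$ and $\tau_1^2/\tau_2^2=32C_1^2\e$. Thus $\tau_1=32C_1^2C_3\Lambda\e/\mu$. No point with $v_k=0$ is $\e$-stationary for the scaled instance. The instance is admissible if
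\[
K^2\le L/\mu,\qquad6T\tau_1\le D,\qquad(T-1)K+1\le n/(C_0\Lambda^3).
\]
Choose first $K$ and then $T\ge2$ as large as these conditions allow. Then $k-1\ge c\min\{n/\Lambda^3,\sqrt{L\mu}D/(\Lambda\e)\}$, and $(k-1)q$ calls do not suffice. \qed

\section{Nonconvex multi-block optimization with linear constraints}\label{sec:mb}
We now turn to \eqref{mb}, where $n$ is the number of constraints. A \emph{block call} returns either the values and gradients of $h_i$ and $p_i$ at a point, or the block update
\[
\argmin_{x_i}\ h_i(x_i)+\tfrac\eta2\|x_i\|^2-\la u,x_i\ra
\]
for chosen $u$ and $\eta>0$. When $p_i=0$, this covers the update used by RapDual.

\subsection{The algorithm and main results}
Let $A=[A_1,\ldots,A_m]$. Deleting redundant rows and orthonormalizing the others requires no block call, so we may assume $AA^\top=I$. Define $\psi$ by \eqref{psi}, now with $h=\sum_ih_i$ and $p=\sum_ip_i$. Then \eqref{model} still holds. The point
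\[
x(y):=\argmin_x\ \psi(x)+\la y,Ax\ra
\]
is obtained by $m$ block updates. The dual of $\min\{\psi(x):Ax=b\}$ is a quadratic problem with Hessian
\[
S=\textstyle\sum_iB_i,\qquad B_i=A_i(\nabla^2h_i+2\mu I)^{-1}A_i^\top,\qquad\frac1{3L}I\preceq S\preceq\frac1{2\mu}I.
\]
This matrix is the same for all subproblems, and a product with $B_i$ costs two updates of block $i$. One run of RaPrec thus preconditions every subproblem.

\begin{algorithm}[ht]
\caption{PrecDual for nonconvex multi-block optimization}
\begin{algorithmic}
\STATE Input a feasible $\bar x^0$ and integers $k,s$.
\STATE Let $M$ be twice the output of Algorithm~\ref{alg:prec} for the $B_i$ above, $U=1/(2\mu)$ and $\lambda=1/(3L)$.
\FOR{$\ell=1,\ldots,k$}
\STATE Let $\bar x=\bar x^{\ell-1}$ and $y^0=-A\nabla f(\bar x)$.
\STATE Compute $y^t=y^{t-1}+M^{-1}(Ax(y^{t-1})-b)$ for $t=1,\ldots,s$.
\STATE Set $\bar x^\ell=x(y^s)-A^\top(Ax(y^s)-b)$.
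\ENDFOR
\RETURN the point $\bar x^\ell$ with the smallest $\|\bar x^\ell-\bar x^{\ell-1}\|$.
\end{algorithmic}
\end{algorithm}

\begin{definition}
A point $x$ is an $\e$-stationary point of \eqref{mb} if $Ax=b$ and $\|\nabla f(x)+A^\top y\|^2\le\e$ for some $y$.
\end{definition}

\begin{theorem}\label{thm:mbup}
Let $k=\lceil32\mu D/\e\rceil$, and let $s$ be the least integer with $(6/5)^s\ge27(L/\mu)^{5/2}$. With probability at least $1-\beta$, PrecDual returns an $\e$-stationary point after $\tO(m+n+m\mu D/\e)$ block calls.
\end{theorem}

\begin{theorem}\label{thm:mblow}
Let $\min\{m,n\}\ge C\Lambda^4$ and $LD/\e\ge n^6$. Every deterministic method needs, in the worst case, at least $c\Lambda^{-4}mn$ block calls to return an $\e$-stationary point of \eqref{mb}. This holds even if all $p_i$ vanish and the method is not asked for a multiplier.
\end{theorem}

The instances of Theorem~\ref{thm:mblow} are admissible for every $\mu$. Under its conditions, randomization therefore saves a factor of at least
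\[
\min\Big\{m,\ \frac n{1+\mu D/\e}\Big\}
\]
over all deterministic methods, up to logarithms.

\subsection{Complexity analysis}
\noindent{\bf Proof of Theorem~\ref{thm:mbup}.}
Lemma~\ref{lem:prec} gives $S\preceq M\preceq6S$, so $M$ has condition number at most $9L/\mu$. Let $(x_*,y_*)$ be the primal-dual solution of the $\ell$-th subproblem. Since $Ax(y)-b=-S(y-y_*)$, the inner iteration is a $\frac56$-contraction in $\|\cdot\|_M$. From $y^0=-A\nabla\psi(\bar x)$ and $y_*=-A\nabla\psi(x_*)$ we get $\|y^0-y_*\|\le3L\|\bar x-x_*\|$. The map $x(\cdot)$ is $1/(2\mu)$-Lipschitz, and $\bar x^\ell$ is the projection of $x(y^s)$ onto the feasible set. Thus
\[
\|\bar x^\ell-x_*\|\le\tfrac92(L/\mu)^{3/2}(\tfrac56)^s\|\bar x-x_*\|\le\tfrac\mu{6L}\|\bar x-x_*\|\le\tfrac\mu{5L}\|\bar x^\ell-\bar x\|.
\]
Both $\bar x$ and $\bar x^\ell$ are feasible, so
\[
\psi(\bar x^\ell)-\psi(x_*)\le\tfrac{3L}2\|\bar x^\ell-x_*\|^2\le\mu\|\bar x-x_*\|^2\le\psi(\bar x)-\psi(x_*).
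\]
By \eqref{model}, $f(\bar x^\ell)\le f(\bar x)-\frac\mu2\|\bar x^\ell-\bar x\|^2$. The shortest step therefore has squared length at most $2D/(k\mu)$. Finally,
\[
\|\nabla f(\bar x^\ell)+A^\top y_*\|\le3L\|\bar x^\ell-x_*\|+3\mu\|\bar x^\ell-\bar x\|\le4\mu\|\bar x^\ell-\bar x\|,
\]
so the output has squared residual at most $32\mu D/k\le\e$. The outer iterations use $\mathcal O(kms)$ block calls, and RaPrec uses $\tO(m+n)$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:mblow}.}
Take $k=\lfloor n/(C_0\Lambda^3)\rfloor$. Write the quadratics \eqref{quad} as $\frac12y^\top Q_iy-\la u_0,y\ra$, where $u_0=k\phi_1$ and $I\preceq Q_i\preceq n^2I$, and denote their average by $F$. Consider
\[
\min\Big\{\textstyle\sum_i\frac12x_i^\top Q_i^{-1}x_i\ :\ \sum_ix_i=mu_0\Big\},
\]
started at $x_i=u_0$. The vector $u_0$ is announced before the first call. We may take $L=1$ and $D=mn^2$, and we put $\e=m/n^4$. Other parameter values follow by scaling.

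Every block call is answered from $y$ and $Q_iy$, where $y$ solves $Q_iy=u$ or $(I+\eta Q_i)y=u$. In stage $t$ the player solves this equation with $\nabla^2f_i^t\succeq I$ in place of $Q_i$, and names $(i,y)$. By \eqref{consistent}, the answer is also correct for $Q_i$.

Suppose that the method returns an $\e$-stationary point $x$ within $(k-1)q-m$ calls. With $m$ more calls compute $y_i=Q_i^{-1}x_i$ and their average $y$. Stationarity gives $\sum_i\|y_i-y\|^2\le\e$, and feasibility gives $\nabla F(y)=\frac1m\sum_iQ_i(y-y_i)$. Hence $\|\nabla F(y)\|^2\le n^4\e/m=1$ and $F(y)-\min F\le\frac12$. But $y$ was produced within $(k-1)q$ calls, so its gap is at least $k/4>\frac12$. This is a contradiction. Our assumption on $m$ and $n$ ensures $(k-1)q-m\ge c\Lambda^{-4}mn$. \qed

\section{Concluding remarks}\label{sec:end}
For the problem classes in Theorem~\ref{thm:cvx}, and for nonconvex finite sums in the ranges described after Theorem~\ref{thm:low}, access to individual components is worth only logarithmic factors to a deterministic method. To a randomized method it can be worth a factor of $m$. The limit $\sqrt m$ found in earlier work is a feature of very high dimension.

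Several questions remain. The bound of Theorem~\ref{thm:low} stops growing at $mn$. We do not know whether a deterministic method must spend $n$ passes on \emph{each} proximal subproblem when the $h_i$ are far from quadratic. We also do not claim that the term $m\mu D/\e$ in the upper bounds is optimal. The question of \cite{LY} about problems without an invertible block is addressed here only for the smooth blocks of \eqref{mb}. Finally, RaPrec stores and factors $n\times n$ matrices, so it is of practical interest only when calls are expensive or $n$ is moderate. We have not tested it numerically.

\appendix
\section{Proof of Lemma~\ref{lem:game}}\label{app}
We give a randomized adversary that succeeds with positive probability. Since the player is deterministic, this suffices. The adversary draws a common sequence of Gaussian measurements. For each component it builds a linear decoder that recovers the earlier queries of that component from their measurements. The correction $\zeta_{it}$ subtracts the decoded point.

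We use two standard estimates. An $a\times a'$ standard Gaussian matrix, $a\ge a'$, has least singular value at least $\sqrt a-\sqrt{a'}-u$ with probability at least $1-e^{-u^2/2}$ \cite{DS}. Also, if $w$ is a linear image of a centered Gaussian vector or of a uniform point on a sphere, then
\begin{equation}\label{tail}
\Pr\big(\|w\|^2>20\Lambda\,\Eb\|w\|^2\big)\le2e^{-5\Lambda}.
\end{equation}
Indeed, diagonalization and Jensen's inequality give $\Eb\exp(\|w\|^2/(4\Eb\|w\|^2))\le\sqrt2$.

\medskip\noindent{\bf The sets $\cA_t$.}
Let $H=1+\lfloor\log_2k\rfloor\le2\Lambda$ and $S=\lceil640\Lambda H\rceil$. Let $\nu(t)$ be the largest power of two dividing $t$, and put $t^-=t-\nu(t)$. The sequence $t,t^-,(t^-)^-,\ldots$ reaches $0$ in at most $H$ steps. Regard stage $0$ as empty and set $\cA_0=[m]$. Let $\cA_t$ consist of those $i\in\cA_{t^-}$ that were named at most $\nu(t)$ times in stages $t^-,\ldots,t-1$. Each step removes at most $q$ indices. Hence $|\cA_t|\ge m-Hq\ge7m/8$, and $\cA_1=[m]$.

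\medskip\noindent{\bf Measurements and decoders.}
Let $P_t$ project onto $\{\phi_1,\ldots,\phi_{t-1}\}^\perp$. In stage $t$ the adversary draws a \emph{block} $\Gamma_t$ of $S\nu(t)$ independent rows with law $N(0,P_t/n)$. It then draws one \emph{extra row} $g_t$ with the same law. Let $r_t$ be the number of rows drawn before $g_t$, and let $\Gamma$ be the matrix of all rows. Since $\sum_t\nu(t)\le kH$, this matrix has $N\le SkH+k\le n/8$ rows. Shorter vectors are identified with vectors of $\R^N$ by appending zeros.

Each component has a \emph{list} of vectors of $\R^n$. One vector, specified below, is added whenever the component is named. The list of a pair $\{i,j\}$ is the concatenation of their two lists. A list is \emph{active} at $t$ if its one or two owners lie in $\cA_t$.

Consider a list $(o_l)$ and coefficients $c=(c_l)$. The \emph{state} $\xi_t(c)$ is the sum of $c_lo_l$ over the vectors added before stage $t$. The \emph{word} $y(c)\in\R^N$ has the entry $\la g,\xi_t(c)\ra$ for each row $g$ drawn in stage $t$. Let $\mathcal D_r$ be the space of vectors supported on the first $r$ coordinates that are orthogonal to all words. These spaces increase with $r$. The space $\mathcal D_r$ is known as soon as row $r$ has been drawn, because vectors added later do not affect the first $r$ entries of a word.

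A \emph{decoder} at $t$ is a linear map $E_t:\R^N\to\R^n$ that reads only the first $r_t$ coordinates, vanishes on $\mathcal D_{r_t}$, and satisfies
\begin{equation}\label{decode}
E_t\,y(c)=P_t\,\xi_t(c)\qquad\text{for all }c.
\end{equation}
It is unique if it exists. We show below that, almost surely, every active list has one. Write $E_{it}$ and $E_{ijt}$ for the decoders of $i$ and of $\{i,j\}$.

\medskip\noindent{\bf The announcements.}
Consider the vectors in the range of $P_t$ that are orthogonal to all rows drawn so far, to the range of $\sum_{i\in\cA_t}E_{it}$, and, if $t=k$, to $\hat x$. They form a subspace of dimension at least $n-k-2N\ge n/2$. Draw $\phi_t$ uniformly from its unit sphere. Announce
\[
\zeta_{it}=-\Gamma^\top E_{it}^\top\phi_t,\qquad R_i^t=\Gamma^\top\Pi_i^t\,\Gamma,
\]
where $\Pi_i^t$ projects onto the space $\mathcal D_{r_t+1}$ of list $i$. Both expressions involve only rows already drawn. Every row is orthogonal to every $\phi_t$, and (A) follows.

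Suppose now that $(i,x)$ is named in stage $t$. On the first $r_t+1$ coordinates write $\Gamma x=\pi+y(c)$, where $\pi=\Pi_i^t\Gamma x$ and $c$ involves only vectors added before stage $t$. Add the vector
\[
o=x-\xi_t(c)
\]
to list $i$. Extend $c$ to $c'$ by giving $o$ the coefficient $1$ and all other new vectors the coefficient $0$. Then $\xi_{t'}(c')=x$ for all $t'>t$, so $\Gamma x=\pi+y(c')$ on \emph{all} coordinates. Hence $\Pi_i^k\Gamma x=\pi$, and $E_{it'}\Gamma x=P_{t'}x$ whenever $t'>t$ and $i\in\cA_{t'}$. These two identities give (B).

\medskip\noindent{\bf The decoders are small.}
We claim that, with high probability, every list active at $t$ satisfies
\begin{equation}\label{frob}
\tau_t:=\|E_t\|_F^2/n\le1/(40\Lambda).
\end{equation}
Put $E_0=0$. A list active at $t$ is active at $t^-$ and has since gained at most $2\nu(t)$ vectors. Let $V$ be the span of their images under $P_t$, let $P_V$ project onto $V$, and put $F=(P_t-P_V)E_{t^-}$. Then $P_t\xi_t(c)=Fy(c)+P_V\xi_t(c)$. The entries of $y(c)$ that belong to the new block form the vector $y_{\rm new}=\Gamma_tP_t\xi_t(c)$. Almost surely $\Gamma_t$ is injective on $V$, and then the map
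\[
y\mapsto Fy+(\Gamma_tP_V)^\dagger(y_{\rm new}-\Gamma_tFy)
\]
satisfies \eqref{decode}. Composing it with the projection onto $\mathcal D_{r_t}^\perp$ gives $E_t$. The two summands of the map have orthogonal ranges, and $F$ does not read $y_{\rm new}$. Therefore
\[
\|E_t\|_F^2\le\|F\|_F^2+\|(\Gamma_tP_V)^\dagger\|_F^2+\|(\Gamma_tP_V)^\dagger\Gamma_tF\|_F^2 .
\]
Condition on the past, which determines $V$ and $F$. Except with probability $e^{-S/32}$, the least singular value of $\Gamma_t$ on $V$ is at least $\frac12\sqrt{S\nu(t)/n}$. The second term is then at most $8n/S$. The Gaussian matrices $\Gamma_tF$ and $\Gamma_tP_V$ are independent. Given the latter, the third term thus has mean at most $8\|F\|_F^2/S$. By \eqref{tail}, except with a further probability $2e^{-5\Lambda}$,
\[
\tau_t\le(1+160\Lambda/S)\,\tau_{t^-}+8/S .
\]
At most $H$ applications of this inequality give $\tau_t\le16H/S$, which implies \eqref{frob}.

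\medskip\noindent{\bf An operator norm bound.}
Fix a list, and let $t$ range over the stages at which it is active and \eqref{frob} holds. Put $J_t=E_t^\top\phi_t$. We claim that, with high probability,
\begin{equation}\label{op}
\textstyle\sum_tJ_tJ_t^\top\preceq240\Lambda\,I .
\end{equation}
We compare $J_t$ with $J_t'=E_t^\top g_t$, for which such a bound holds automatically. Let $e_r$ denote the $r$-th unit vector. By \eqref{decode}, $e_{r_t+1}-J_t'$ lies in $\mathcal D_{r_t+1}$. It is orthogonal to $\mathcal D_{r_t}$, because $E_t$ vanishes there. So these vectors are mutually orthogonal. Define
\[
X_t=J_tJ_t^\top\mathbf 1_{\{\|J_t\|\le1\}},\qquad Y_t=J_t'J_t'^\top\mathbf 1_{\{\|J_t'\|\le1\}}.
\]
The matrix whose columns are the $J_t'$ of norm at most one is the difference of a matrix with orthonormal columns and a matrix with orthogonal columns of length at most $\sqrt2$. Hence $\sum_tY_t\preceq(1+\sqrt2)^2I\preceq6I$.

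Condition on everything drawn before $g_t$, and let $\Sigma=E_t^\top E_t/n$, so that $\tr\Sigma=\tau_t$. Then $J_t'\sim N(0,\Sigma)$. The Gaussian bound $\Eb[\|J_t'\|^2J_t'J_t'^\top]\preceq3\tau_t\Sigma$ gives $\Eb Y_t\succeq\frac34\Sigma$. Since $\Eb\phi_t\phi_t^\top\preceq\frac2nI$, we also have $\Eb X_t\preceq2\Sigma$. For $Z_t=X_t/32-Y_t/4$ we have $Z_t^2\preceq X_t/512+Y_t/8$, and so
\[
\Eb e^{Z_t}\preceq I+\Eb Z_t+\Eb Z_t^2\preceq I+\big(\tfrac{17}{256}-\tfrac3{32}\big)\Sigma\preceq I .
\]
Set $Z_t=0$ at the other stages. As in \cite{AW}, repeated use of the Golden--Thompson inequality $\tr e^{Y+Z}\le\tr(e^Ye^Z)$ gives $\Eb\tr\exp(\sum_tZ_t)\le N$. Except with probability $ne^{-6\Lambda}$, therefore, $\sum_tZ_t\preceq6\Lambda I$ and $\sum_tX_t\preceq(48+192\Lambda)I$. Finally, $\Eb\|J_t\|^2\le1/(20\Lambda)$, so by \eqref{tail} each $\|J_t\|$ exceeds one with probability at most $2e^{-5\Lambda}$. This proves \eqref{op}.

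\medskip\noindent{\bf Properties (C) and (D).}
For a fixed unit vector $x$, each entry of $\Gamma x$ is conditionally centered Gaussian with variance at most $1/n$. Thus $\Eb\exp(n\|\Gamma x\|^2/4)\le2^{n/2}$. A $\frac12$-net of $5^n$ points shows that $\|\Gamma\|\le8$, except with probability $e^{-2n}$. Together with \eqref{op}, this gives the first two inequalities of (C).

For the third, fix $x$ and let $z_{it}=\la\zeta_{it},x\ra$. For each $i$ write $\Gamma x=\pi_i+y_i$, where $\pi_i=\Pi_i^k\Gamma x$ and $y_i$ is a word of list $i$. Then $\|\pi_i\|^2=x^\top R_ix$. The difference $y_i-y_j=\pi_j-\pi_i$ is a word of the list $\{i,j\}$, and its state is the difference of the two states. For $i,j\in\cA_t$, equation \eqref{decode} therefore gives $E_{it}y_i-E_{jt}y_j=E_{ijt}(\pi_j-\pi_i)$. It follows that
\[
z_{jt}-z_{it}=\big\la\phi_t,\ E_{it}\pi_i-E_{jt}\pi_j+E_{ijt}(\pi_j-\pi_i)\big\ra .
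\]
Applying \eqref{op} to the three lists,
\[
\sum_{t:\ i,j\in\cA_t}(z_{it}-z_{jt})^2\le C\Lambda\,(x^\top R_ix+x^\top R_jx).
\]
Since $\sum_{i\in\cA_t}z_{it}=0$, we have $\sum_{i,j\in\cA_t}(z_{it}-z_{jt})^2=2|\cA_t|\sum_iz_{it}^2$. Summing over $i$ and $j$ proves the third inequality of (C).

The first statement of (D) holds by construction. For each of the at most $mk$ named points, \eqref{tail} gives $\la\phi_k,x\ra^2\le40\Lambda\|x\|^2/n\le\|x\|^2/(400k)$, except with probability $2e^{-5\Lambda}$.

There are at most $m^2$ lists and $k\le n$ stages. The total probability of all exceptional events is therefore at most $8m^2ne^{-5\Lambda}+e^{-2n}<1$. \qed

\end{document}
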